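# Exact Approximation Thresholds for Reserving Capacity on Diverse Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cheapest way to reserve integer capacities on arc-disjoint $(s,t)$-paths of a directed network so that $T$ units of flow survive any $k$ arc failures. Brightwell, Oriolo and Shepherd showed that, unless P = NP, the best polynomial time approximation ratio is $\frac{15}{14}$ for $k=1$, and $\frac65$ when $k$ is part of the input. We determine the best ratio for every pair $(T,k)$. For each fixed $k\ge1$ the worst case is $\frac{6k+9}{5k+9}$, attained only at $T=3$. The problem with $T$ and $k$ fixed is polynomial if $T\in\{1,2,4,6,12\}$, and is otherwise NP-hard to approximate within some constant greater than 1.

These results follow from a theorem about every requirement that depends only on the list of path capacities. Provided that a permitted list of least total can be found efficiently for each bound on the number of paths, a simple algorithm based on minimum cost flows has the best possible ratio unless P = NP. We also show that, when $k$ is part of the input, the ratio $\frac65$ remains best possible in acyclic networks.

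**Keywords:** *Network flows, resilience, disjoint paths, hardness of approximation.*

## 1 Introduction

One way to protect a connection against failures is to spread it over several arc-disjoint, or *diverse*, paths. Enough capacity is reserved on each path that the survivors can always carry the demand. Two decisions then interact: which paths to use, and how much to reserve on each. If all paths receive the same amount, the first decision is a minimum cost flow problem. If the amounts differ, it also matters how the total cost is shared among the paths, and a flow computation gives no control over this.

Brightwell, Oriolo and Shepherd [2] studied this problem for a demand $T$ and $k$ failures. They solved the fractional version in polynomial time. For the integer version they gave a $\frac{15}{14}$-approximation algorithm for $k=1$ and a $\frac65$-approximation algorithm for arbitrary $k$, and showed that neither constant can be lowered unless P = NP. They also obtained the ratio $1+k/T$, noted that their algorithm is exact for $k=1$ and $T\in\{1,2,4,6,12\}$, and remarked that their technique extends to other values of $k$. Both of their reductions have $T=3$. For a given $k$, the second yields the lower bound $(6k+6)/(5k+8)$. To our knowledge, the best ratio has not been determined for any fixed $k\ge2$, nor for any NP-hard case with fixed $T\neq3$.

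There is related work on prescribed numbers of paths. Li, McCormick and Simchi-Levi [7] considered disjoint paths each having its own cost vector, and proved NP-hardness for two paths. Yang, Zheng and Lu [9] treated two paths with weights $1$ and $\alpha<1$, and showed that $(1+\alpha)/(2\alpha)$ is the best ratio in directed networks. Requirements in which only part of the demand must survive are studied by Kuperman, Modiano and Narula-Tam [6].

In this paper we show that the tight bounds of [2] for fixed $k$ and of [9] are cases of one theorem, which gives the best ratio for every requirement that treats the paths symmetrically. The upper bound combines the averaging argument of [2] with the convexity of minimum cost flow values. The main new ingredient is the matching lower bound. An algorithm is free to choose how many paths it uses, so the reduction has to control families of all sizes at once. We achieve this by winding the paths around a cylinder at different speeds. The device of placing an instance of the two disjoint paths problem at each crossing of a drawing is due to Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis [5]; see also [8].

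## 2 Summary of results

A *network* is a digraph $D=(V,A)$, possibly with parallel arcs, with a source $s$, a destination $t$ and non-negative rational arc costs. We write $c(P)$ for the cost of a path $P$, and $\kappa(D)$ for the largest number of diverse $(s,t)$-paths. Reserving $x_i$ on each arc of $P_i$, for diverse $(s,t)$-paths $P_1,\dots,P_m$, costs $\sum_i x_ic(P_i)$.

Suppose that $x_1\ge\dots\ge x_m$. The reservation supports a flow of value $T$ after any $k$ arc failures exactly when
$$x_{k+1}+\dots+x_m\ge T. \tag{1}$$
Indeed, $k$ failures meet at most $k$ paths, and they may be the first arcs of $P_1,\dots,P_k$. Given positive integers $T$ and $k$, INTEGER DIVERSE-PATH RESILIENCE asks for a cheapest reservation satisfying (1) with all $x_i$ integers.

We say that a problem has *threshold* $\rho$ if it has a polynomial time $\rho$-approximation algorithm and, unless P = NP, none with a constant ratio less than $\rho$. In particular, threshold 1 means that it can be solved in polynomial time.

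In Section 3 we replace (1) by an arbitrary *rule* $X$, which is a set of permitted capacity lists, and we define a number $\rho(X)$ by linear programs. Section 4 contains the central construction. In Section 5 we prove our main result, Theorem 5.1: no constant ratio below $\rho(X)$ is possible unless P = NP, and a finite $\rho(X)$ is attained whenever the lightest permitted lists can be computed efficiently.

In Section 6 we evaluate this number for (1). For $1\le r\le T$ write $T=qr+y$ with $0\le y<r$. The threshold of INTEGER DIVERSE-PATH RESILIENCE with $T$ and $k$ fixed is $\rho(T,k)$, where
$$\frac1{\rho(T,k)}=\min_{1\le r\le T}\left\{\frac{(r-y)(k+q)}{T+k\lceil T/q\rceil}+\frac{y(k+q+1)}{T+k\lceil T/(q+1)\rceil}\right\}. \tag{2}$$
We deduce that, with $k$ fixed and $T$ part of the input, the threshold is $\frac{6k+9}{5k+9}$. The first values are $\frac{15}{14},\frac{21}{19},\frac98,\frac{33}{29}$. We also show that $\rho(T,k)=1$ exactly when $T\in\{1,2,4,6,12\}$.

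In Section 7 we find the threshold when $T$ is fixed and $k$ is part of the input, and show that it is the same for acyclic networks as for general ones. It equals $\frac65$ for every odd $T\ge3$.

## 3 Allocation Rules

An *allocation* is a non-empty sequence $x=(x_1,\dots,x_m)$ of rationals with $x_1\ge\dots\ge x_m>0$. Its *length* is $m(x)=m$ and its *weight* is $|x|=\sum_i x_i$. We set $x_i=0$ for $i>m$.

A *rule* is a non-empty set $X$ of allocations such that, for each $j$, the members of length at most $j$, if there are any, include one of least weight. We denote this least weight by $w_j$. If there is no such member we put $w_j=\infty$ and $j/w_j=0$. Thus $w_1\ge w_2\ge\cdots$, and each $w_j$ is positive. The rule is *effective* if a lightest member of length at most $j$ can be found, or its absence detected, in time polynomial in $j$.

> $X$-RESERVATION
> Given a network, find $x\in X$ and diverse $(s,t)$-paths $P_1,\dots,P_{m(x)}$ minimizing $\sum_i x_ic(P_i)$.

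Besides (1), rules can express upper bounds on path capacities, limits on the number of paths, and demands that vary with the number of failures.

A *profile* of length $m$ is a real sequence $0\le d_1\le\dots\le d_m$. We write $d(j)=d_1+\dots+d_j$ and $d_0=0$. For an allocation and a profile of the same length $m$, summation by parts gives
$$\sum_{i=1}^m x_id_i=\sum_{j=1}^m(x_j-x_{j+1})\,d(j)=\sum_{j=0}^{m-1}(d_{j+1}-d_j)\sum_{i>j}x_i. \tag{3}$$

The profile is *admissible* for $X$ if $d(j)\ge j/w_j$ for $1\le j\le m$. Define
$$\lambda(X)=\inf\Big\{\sum_i x_id_i:\ x\in X,\ d\text{ admissible of length }m(x)\Big\},\qquad \rho(X)=\frac1{\lambda(X)}.$$
For each $x$, the minimization over $d$ is a linear program in $m(x)$ variables.

If $x$ is a lightest member of $X$ of length at most $j$, then $|x|=w_{m(x)}$, and the constant profile $d_i=1/|x|$ is admissible. Hence $1\le\rho(X)\le\infty$.

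## 4 Diverse Paths of Nearly Equal Cost

An instance of 2DIV-PATHS is a digraph $H$ with distinct nodes $s_1,t_1,s_2,t_2$. It is *positive* if it contains an $(s_1,t_1)$-path and an $(s_2,t_2)$-path that are arc-disjoint, and *negative* otherwise. Deciding which is NP-complete [4].

**Theorem 4.1** *Fix integers $0\le v_1<\dots<v_m$. From an instance $H$ of* 2DIV-PATHS *one can construct, in polynomial time, a network $D$ with $\kappa(D)=m$ and the following properties.*

*(i) If $H$ is positive, then $D$ has $m$ diverse $(s,t)$-paths of costs $v_1,\dots,v_m$.*

*(ii) If $H$ is negative, then for every $j$, every path in every family of $j$ diverse $(s,t)$-paths costs at least $(v_1+\dots+v_j)/j-1$.*

**Proof.** A maximum flow computation tells us whether $H$ has two arc-disjoint paths, starting at $s_1$ and $s_2$ and ending at $t_1$ and $t_2$ in some order. If not, then $H$ is negative, and we replace it by the negative instance with just the arcs $(s_1,t_2)$ and $(s_2,t_1)$. So we may assume that such paths exist.

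Consider $m$ runners on a circle of circumference 1. At time $\tau\in[0,1]$, runner $i$ is at position $f_i(\tau)=\theta_i+v_i\tau$ modulo 1. Runners $i<i'$ *meet* at time $\tau$ if $f_i(\tau)-f_{i'}(\tau)$ is an integer, that is, if
$$\tau=\frac{\theta_i-\theta_{i'}-z}{v_{i'}-v_i}\qquad\text{for some integer }z.$$
For $\theta\in[0,1]^m$, only the integers with $|z|\le v_m+1$ are relevant. A meeting at time 0 or 1 imposes a non-trivial linear equation on $\theta$, and so does a coincidence between meeting times of two different pairs. We choose a rational $\theta$ outside these finitely many hyperplanes. The meetings then take place at distinct rational times in $(0,1)$. This choice does not depend on $H$.

For each meeting take a separate copy of $H$, with all arcs of cost zero. In this copy the slower runner has *entry* $s_1$ and *exit* $t_1$, and the faster runner has entry $s_2$ and exit $t_2$. Add two new nodes $s$ and $t$.

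The meetings involving runner $i$ divide $[0,1]$ into intervals. For each such interval $[\tau,\tau']$, add a *track arc* of runner $i$, with cost $v_i(\tau'-\tau)$. Its tail is the exit of $i$ in the copy for time $\tau$, or $s$ if $\tau=0$. Its head is the entry of $i$ in the copy for time $\tau'$, or $t$ if $\tau'=1$. This completes the construction of $D$.

Exactly $m$ arcs leave $s$. Combining all the track arcs with two arc-disjoint paths through each copy gives $m$ diverse paths, so $\kappa(D)=m$. If $H$ is positive, we can do this so that each entry is joined to the exit of the same runner. The $i$th path then uses precisely the track arcs of runner $i$, and costs $v_i$. This proves (i).

Now let $P$ be any $(s,t)$-path. The intervals of its track arcs are consecutive and cover $[0,1]$. So at each time $\tau$ that is not a meeting time, $P$ *follows* a well-defined runner, whose speed we denote by $v_P(\tau)$. If $i$ is the first runner followed, put
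$$g_P(\tau)=\theta_i+\int_0^\tau v_P .$$
Then $c(P)=g_P(1)-g_P(0)$. The path can change from one runner to another only at a meeting of those two runners. Therefore $g_P(\tau)$ is always congruent modulo 1 to the position of the runner being followed.

Diverse paths follow different runners at every time that is not a meeting time. Hence, for diverse paths $P_1,\dots,P_j$,
$$\sum_{i=1}^j c(P_i)=\int_0^1\sum_{i=1}^j v_{P_i}\ \ge\ v_1+\dots+v_j. \tag{4}$$

Suppose that $H$ is negative. Let $P$ and $Q$ be diverse paths, and put $h=g_P-g_Q$. This function is continuous and piecewise linear, and $h(0)$ is not an integer.

Suppose that $h(\tau)$ is an integer for some $\tau>0$. Then the two runners followed just before $\tau$ meet at time $\tau$. So $\tau<1$, and $P$ and $Q$ pass through the same copy of $H$, using different entries and different exits. As $H$ is negative, they must exchange runners. The slope of $h$ just after $\tau$ is therefore the negative of its non-zero slope just before $\tau$.

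It follows that $h$ turns back whenever it reaches an integer. It thus stays in the interval $[n,n+1]$, where $n=\lfloor h(0)\rfloor$, and
$$|c(P)-c(Q)|=|h(1)-h(0)|<1.$$
So each path of a diverse family costs at least the average cost of the family minus 1. Together with (4), this proves (ii). □

## 5 The Threshold of a Rule

Let $C_j$ be the least total cost of $j$ diverse $(s,t)$-paths, with $C_0=0$. The successive shortest path method finds a family of cost $C_j$ for every $j\le\kappa(D)$ in polynomial time. Moreover, the differences $C_j-C_{j-1}$ are non-negative and non-decreasing; see [1].

> LIGHTEST$(D,X)$
> For each $j\le\kappa(D)$ with $w_j<\infty$:
>  find $j$ diverse paths of total cost $C_j$, and order them so that $c(P_1)\le\dots\le c(P_j)$;
>  find $x\in X$ of length at most $j$ and weight $w_j$, and reserve $x_i$ on $P_i$.
> Output the cheapest of these reservations.

The allocation chosen for each $j$ does not depend on the costs at all. Even so, no polynomial time algorithm has a better ratio unless P = NP.

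**Theorem 5.1** *Let $X$ be a rule.*

*(a) Unless P = NP, there is no polynomial time $\alpha$-approximation algorithm for* $X$-RESERVATION *with a constant $\alpha$ satisfying $1\le\alpha<\rho(X)$.*

*(b) If $X$ is effective and $\rho(X)<\infty$, then* LIGHTEST *is a polynomial time $\rho(X)$-approximation algorithm.*

**Proof.** (a) Choose $x\in X$, of length $m$ say, and an admissible profile $d$ with $\sum_i x_id_i<1/\alpha$. For a sufficiently small $\varepsilon>0$, there are rationals $d'_1<\dots<d'_m$ with
$$d_i+\varepsilon\le d'_i\le d_i+2\varepsilon\qquad\text{and}\qquad\sum_i x_id'_i<1/\alpha .$$
Take an integer $N\ge1/\varepsilon$ such that all the numbers $v_i=Nd'_i$ are integers. Apply Theorem 4.1 with these constants. The resulting instance is feasible, since $\kappa(D)=m$.

If $H$ is positive, reserving $x_i$ on the path of cost $v_i$ costs less than $N/\alpha$ in total.

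If $H$ is negative, consider any feasible reservation, with allocation $x'$ of length $j\le m$. Each of its paths costs at least
$$\frac{v_1+\dots+v_j}{j}-1\ \ge\ \frac{N\,d(j)}{j}+N\varepsilon-1\ \ge\ \frac N{w_j}.$$
Since $|x'|\ge w_j$, the reservation costs at least $N$. An $\alpha$-approximation algorithm therefore returns a cost below $N$ if and only if $H$ is positive.

(b) If the instance is feasible, then $w_j<\infty$ for some $j\le\kappa(D)$, so the algorithm has an output. Let $B$ be its cost. We may assume that $B>0$.

In the reservation built for $j$, the capacities $x_1,\dots,x_j$ are non-increasing and the path costs are non-decreasing. By Chebyshev's sum inequality, its cost is at most $w_jC_j/j$. Thus $C_j/B\ge j/w_j$ for every $j\le\kappa(D)$; this is trivial when $w_j=\infty$. In other words, the numbers $d_j=(C_j-C_{j-1})/B$ form an admissible profile, as does every initial segment of them.

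Consider any feasible reservation, with allocation $x$ and paths $Q_1,\dots,Q_m$. Using (3), its cost is
$$\sum_{j=1}^m(x_j-x_{j+1})\big(c(Q_1)+\dots+c(Q_j)\big)\ \ge\ \sum_{j=1}^m(x_j-x_{j+1})C_j\ =\ B\sum_{i=1}^m x_id_i\ \ge\ \lambda(X)B.$$
Hence $B$ is at most $\rho(X)$ times the optimum. □

In particular, for an effective rule, either LIGHTEST is exact or the problem has no polynomial time approximation scheme unless P = NP.

We give two short applications before returning to (1). The case $m=2$ of the first is the result of [9] for directed networks.

**Corollary 5.2**

*(a) If $X$ consists of a single allocation $x$ of length $m$, the threshold is $|x|/(mx_m)$.*

*(b) Fix rationals $T_0\ge2T_1>0$, and let $X$ consist of all allocations with $|x|\ge T_0$ and $|x|-x_1\ge T_1$. (So $T_0$ is carried normally, and $T_1$ after one failure.) Then the threshold is $T_0/(2T_1)$.*

**Proof.** (a) A profile is admissible exactly when $d(m)\ge m/|x|$. In that case $\sum_i x_id_i\ge x_md(m)\ge mx_m/|x|$. Equality holds for $d=(0,\dots,0,m/|x|)$.

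(b) Here $w_1=\infty$, and $w_j=T_0$ for $j\ge2$, attained by $(T_0-T_1,T_1)$. For $x\in X$ and admissible $d$,
$$\sum_i x_id_i\ \ge\ d_1T_0+(d_2-d_1)T_1\ \ge\ T_1(d_1+d_2)\ \ge\ 2T_1/T_0 .$$
Equality holds for $x=(T_0-T_1,T_1)$ and $d=(0,2/T_0)$. □

## 6 Integer Diverse-Path Reservations

Let $X_{T,k}$ be the set of integer allocations satisfying (1), and write $u_n=\lceil T/n\rceil$. For $1\le r\le T$, the integers $q\ge1$ and $y$ are always defined by $T=qr+y$ and $0\le y<r$. Let $x^r$ consist of $k+q$ entries equal to $r$, followed by one entry $y$ if $y>0$. This is a member of $X_{T,k}$, with weight $T+kr$ and length $k+\lceil T/r\rceil$.

That allocations of this shape suffice was shown in [2, Section 4]. We need the following form of this fact.

**Lemma 6.1** *For each $x\in X_{T,k}$ there is an $r$ such that $m(x^r)\le m(x)$ and $\sum_i x^r_id_i\le\sum_i x_id_i$ for every profile $d$ of length $m(x)$.*

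**Proof.** Take $r=\min(x_{k+1},T)$. We claim that, for all $j\ge0$,
$$\sum_{i>j}x_i\ \ge\ \max\{0,\,T+(k-j)r\}\ =\ \sum_{i>j}x_i^r .$$
For $j\le k$, this follows from (1) and the inequalities $x_1,\dots,x_k\ge r$. For $j>k$ it is trivial if $r=T$. Otherwise it follows from (1) and the inequalities $x_{k+1},\dots,x_j\le r$.

Taking $j=m(x)$ gives the bound on the length. The last expression in (3) gives the other assertion. □

Applying the lemma to a constant profile, we obtain
$$w_j=\infty\quad(j\le k),\qquad w_{k+n}=T+ku_n\quad(n\ge1), \tag{5}$$
where $w_{k+n}$ is attained by $x^r$ with $r=u_n$. In particular, LIGHTEST runs in polynomial time even when $T$ and $k$ are given in binary as part of the input.

**Theorem 6.2** *For all positive integers $T$ and $k$, the threshold of* INTEGER DIVERSE-PATH RESILIENCE *with $T$ and $k$ fixed is the number $\rho(T,k)$ in (2).*

**Proof.** Put $\ell=k+q$. By (5), the expression in braces in (2) is
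$$\lambda_r=(r-y)\frac{\ell}{w_\ell}+y\,\frac{\ell+1}{w_{\ell+1}} .$$
By Theorem 5.1, it suffices to show that $\lambda(X_{T,k})=\min_r\lambda_r$. By Lemma 6.1, only the allocations $x^r$ need be considered in the definition of $\lambda(X_{T,k})$.

For admissible $d$ we have
$$\sum_i x^r_id_i=(r-y)\,d(\ell)+y\,d(\ell+1)\ \ge\ \lambda_r,$$
where the term in $y$ is absent if $y=0$. Equality holds for
$$d_1=\dots=d_\ell=\frac1{w_\ell},\qquad d_{\ell+1}=\frac{\ell+1}{w_{\ell+1}}-\frac{\ell}{w_\ell},$$
with the last entry omitted if $y=0$. Since the $w_j$ are non-increasing, this is an admissible profile. □

To analyse (2), we introduce the rounding errors $a=qu_q-T$ and $b=(q+1)u_{q+1}-T$. They satisfy $0\le a<q$ and $0\le b\le q$. We have
$$\frac{T(k+q)}{T+ku_q}=q-\frac{ka}{T+ku_q},$$
and similarly for $q+1$. Also
$$(r-y)q+y(q+1)=T. \tag{6}$$
Therefore
$$1-\lambda_r=\frac1T\left(\frac{(r-y)\,a\,k}{T+ku_q}+\frac{y\,b\,k}{T+ku_{q+1}}\right). \tag{7}$$
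This is non-decreasing in $k$, and its limit as $k\to\infty$ is
$$E_r=\frac1T\left(\frac{(r-y)a}{u_q}+\frac{yb}{u_{q+1}}\right)=1-\frac{r-y}{u_q}-\frac y{u_{q+1}}. \tag{8}$$
If $y=0$, then $a=0$, so $\lambda_r=1$ and $E_r=0$.

**Lemma 6.3** *For all $T$ and $r$, we have $E_r\le\frac16$.*

**Proof.** We may assume that $y>0$, so that $u_{q+1}\le r<u_q$.

If $u_q=r+1$, then
$$E_r\le1-\frac{r-y}{r+1}-\frac yr=\frac{r-y}{r(r+1)}\le\frac{r-1}{r(r+1)}\le\frac16 .$$
The last step holds because $(r-2)(r-3)\ge0$ for every integer $r$.

If $u_q\ge r+2$, then $T>q(r+1)$. This gives $y\ge q+1$, hence $r\ge q+2$ and $T\ge q^2+3q+1$. By (6) and (8), $E_r$ is a convex combination of $a/(T+a)$ and $b/(T+b)$. Both are at most
$$\frac q{T+q}\le\frac q{q^2+4q+1}\le\frac16 . \qquad\square$$

**Theorem 6.4** *For all $T,k\ge1$ we have $\rho(T,k)\le\frac{6k+9}{5k+9}$, with equality if and only if $T=3$. Hence, for each fixed $k\geq 1$,* INTEGER DIVERSE-PATH RESILIENCE *with $T$ part of the input has threshold $\frac{6k+9}{5k+9}$.*

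**Proof.** If $T\le2$, every $r$ divides $T$, and $\rho(T,k)=1$. So let $T\ge3$. For $n\ge2$ we have $u_n\le\lceil T/2\rceil\le2T/3$, and so
$$\frac k{T+ku_n}\le\frac{2k}{2k+3}\cdot\frac1{u_n},$$
with strict inequality if $T\ge4$. We apply this in (7) with $n=q+1$, and also with $n=q$ unless $q=1$, in which case $a=0$. By Lemma 6.3,
$$1-\lambda_r\le\frac{2k}{2k+3}E_r\le\frac k{6k+9}.$$
For $T\ge4$, the first inequality is strict if $E_r>0$, and the second is strict if $E_r=0$. For $T=3$ and $r=2$,
$$\lambda_r=\frac13+\frac{k+2}{2k+3}=\frac{5k+9}{6k+9}.$$
The final assertion follows, as LIGHTEST is polynomial uniformly in $T$. □

**Theorem 6.5** *Fix $T,k\ge1$. If $T\in\{1,2,4,6,12\}$, then* LIGHTEST *solves* INTEGER DIVERSE-PATH RESILIENCE *exactly. For every other $T$, the problem is NP-hard to approximate within some constant greater than 1.*

**Proof.** By (7), $\rho(T,k)=1$ if and only if the following holds: for each $r\le T$ not dividing $T$, both $q$ and $q+1$ divide $T$.

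For the five listed values of $T$, every such $r$ has $q=1$ with $T$ even, except for $T=12$ and $r=5$, where $q=2$. So the condition holds.

Conversely, suppose that the condition holds and $T\ge3$. Let $r$ be the least positive integer not dividing $T$, so that $r<T$. The numbers $T/(q+1)<r<T/q$ are all integers, whence
$$q(r+1)\le T\le(q+1)(r-1).$$
This gives $2q\le r-1$. Therefore $r\ge3$ and $T\le(r+1)(r-1)/2$.

The coprime numbers $r-1$ and $r-2$ both divide $T$. So $2(r-2)\le r+1$, that is, $r\le5$. For $r=3,4,5$ respectively, $T$ is a multiple of $2,6,12$ and is at most $4,7,12$. Thus $T\in\{4,6,12\}$. □

Here are the thresholds for a single failure and the remaining demands up to 12.

| $T$ | 3 | 5 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| minimizing $r$ | 2 | 2 | 3 | 3 | 2 | 3 | 2 |
| $\rho(T,1)$ | 15/14 | 56/53 | 55/52 | 44/43 | 132/127 | 91/87 | 91/88 |

## 7 Acyclic Networks

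For fixed $k$, the lower bounds above depend on the directed cycles inside $H$.

**Proposition 7.1** *For fixed $k$,* INTEGER DIVERSE-PATH RESILIENCE *has a polynomial time approximation scheme in acyclic networks.*

**Proof.** By (6) and (7), $1-\lambda_r$ is a convex combination of two numbers less than $k/(T+k)$. So $\rho(T,k)<1+k/T$, a bound also obtained in [2]. If $T\ge k/\varepsilon$, then LIGHTEST has ratio at most $1+\varepsilon$.

Suppose that $T<k/\varepsilon$. Order the paths of an optimal solution by cost and apply Lemma 6.1. This shows that some optimal solution uses one of the $T$ allocations $x^r$, each of length at most $k+T$.

For any fixed $m$, given an acyclic digraph and $m$ cost vectors, one can find in polynomial time $m$ arc-disjoint $(s,t)$-paths of least total cost, where the $i$th path is priced by the $i$th vector [7]. Applying this to each $x^r$ gives an exact solution. □

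When $k$ is part of the input, acyclicity is of no help. Define
$$\rho(T,\infty)=\frac1{1-\max_r E_r}.$$
By Lemma 6.3, this is at most $\frac65$. If $T\ge3$ is odd, then $r=2$ gives $y=1$, $u_q=3$ and $u_{q+1}=2$. So $E_2=\frac16$ and $\rho(T,\infty)=\frac65$.

Our reduction arranges blocks in a chain, as in [2, Theorem 6.3]. Each block is the encoding of satisfiability used by Even, Itai and Shamir [3].

**Theorem 7.2** *For fixed $T$, with $k$ part of the input,* INTEGER DIVERSE-PATH RESILIENCE *has threshold $\rho(T,\infty)$, both in general networks and in acyclic networks.*

**Proof.** Since $1-\lambda_r\le E_r$, the algorithm LIGHTEST has ratio at most $\rho(T,\infty)$.

For the lower bound, choose $r$ maximizing $E_r$. We may assume that $E_r>0$, so that $y>0$. Put
$$p=\frac1{u_q},\qquad p'=\frac1{u_{q+1}},\qquad \sigma=1-E_r=(r-y)p+yp',$$
and note that $p'>p$.

Take a formula in conjunctive normal form with $g$ variables and $n$ non-empty clauses. A *block* has nodes $z_0,\dots,z_g$, a *hub*, and one node for each clause. For each of the two literals of the $i$th variable there is a *route* from $z_{i-1}$ to $z_i$, with its own internal nodes. If the literal occurs in $h$ clauses, its route is a directed path of $2h+1$ arcs. The even-numbered arcs are *marked*, one for each of these clauses.

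There is an arc from the hub to the tail of each marked arc, and an arc from the head of each marked arc to the corresponding clause node. Each clause node has a single outgoing arc, which goes to $t$. All these arcs cost zero.

Fix an integer $N>q$. Take $N$ blocks, and set $\ell=Nn$ and $k=\ell-q$. Add the following arcs:

- $n$ parallel arcs of cost $p$ from $s$ to each hub;
- one arc of cost $p$ from $s$ to $z_0$ in the first block;
- a *link* of cost $n(p'-p)$ from $z_g$ in each block to $z_0$ in the next, with the last link going to $t$.

The network is acyclic. Exactly $\ell+1$ arcs leave $s$, and exactly $\ell+1$ arcs enter $t$. There are $\ell\ge k+1$ diverse paths through the hubs, so the instance is feasible.

Suppose that the formula has a satisfying assignment. Take one path through all the blocks, along the routes of the false literals. It costs $p+\ell(p'-p)$. For each clause in each block, take a path of cost $p$ through the hub and a marked arc of a true literal of that clause. These $\ell+1$ paths are diverse. Reserve $y$ on the long path and $r$ on each of the others. This is the allocation $x^r$, and it costs
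$$\ell rp+yp+y\ell(p'-p)=\ell\sigma+yp\ \le\ \ell(\sigma+1/N).$$

Now suppose that the formula is unsatisfiable, and consider any feasible reservation. If it uses at most $\ell$ paths, then by (5) its weight is at least $ku_q$. Every path costs at least $p$, so the reservation costs at least $k=\ell-q$.

Otherwise it uses $\ell+1$ paths, and these use every arc at $s$ and at $t$. In each block, $n$ paths enter at the hub and $n$ leave through clause nodes. By induction along the chain, every link is used. The total cost of the paths is therefore $(\ell+1)p+\ell(p'-p)\ge\ell p'$.

We claim that no path uses two links. Such a path would cross some block from $z_0$ to $z_g$, along one route for each variable. Declare the literals of these routes false. Each clause node of the block lies on another path. That path contains a marked arc for the clause, since the head of a marked arc has no other entering arc. By disjointness, this marked arc belongs to a true literal. The formula would then be satisfied, which proves the claim.

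Each path thus costs at most $p+n(p'-p)\le np'$. The allocation has length $k+q+1$, so (1) gives $x_{k+1}\ge u_{q+1}=1/p'$. All but $q$ of the paths therefore have capacity at least $1/p'$, and the reservation costs at least
$$\frac{\ell p'-qnp'}{p'}=\ell-qn .$$

In both cases the cost is at least $\ell(1-q/N)$. The ratio between the bounds for unsatisfiable and satisfiable formulas is $(1-q/N)/(\sigma+1/N)$, which tends to $1/\sigma=\rho(T,\infty)$ as $N\to\infty$. □

## 8 Conclusions

For every effective rule in directed networks, the totals $C_j$ and the weights $w_j$ already yield the best polynomial time guarantee, unless P = NP. For integer resilience this gives the threshold whichever of $T$ and $k$ are fixed.

### Future Directions

Our lower bounds do not apply to undirected networks, where the two disjoint paths problem is solvable in polynomial time. LIGHTEST retains its guarantee there, but we have not determined whether it is optimal.

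Theorem 5.1 also applies when a separate demand $T_i$ must survive any $i$ failures, for $i=0,\dots,k$. It would be useful to have a closed form like (2) in that setting.

Finally, all our results concern reservations on diverse paths. They do not settle the approximability of integer reservations of unrestricted form, for which [2] gives a $(k+1)$-approximation algorithm.

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, Englewood Cliffs, New Jersey, 1993.

[2] G. Brightwell, G. Oriolo, F.B. Shepherd, Reserving resilient capacity in a network, *SIAM Journal on Discrete Mathematics* **14** (2001) 524–539.

[3] S. Even, A. Itai, A. Shamir, On the complexity of timetable and multicommodity flow problems, *SIAM Journal on Computing* **5** (1976) 691–703.

[4] S. Fortune, J. Hopcroft, J. Wyllie, The directed subgraph homeomorphism problem, *Theoretical Computer Science* **10** (1980) 111–121.

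[5] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, *Journal of Computer and System Sciences* **67** (2003) 473–496.

[6] G. Kuperman, E. Modiano, A. Narula-Tam, Analysis and algorithms for partial protection in mesh networks, *Proc. IEEE INFOCOM*, 2011.

[7] C.-L. Li, S.T. McCormick, D. Simchi-Levi, Finding disjoint paths with different path-costs: complexity and algorithms, *Networks* **22** (1992) 653–667.

[8] F.B. Shepherd, A. Vetta, The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems, arXiv:1504.00627 (2015).

[9] B. Yang, S.Q. Zheng, E. Lu, Finding two disjoint paths in a network with normalized $\alpha^+$-MIN-SUM objective function, *Algorithms and Computation (Proc. ISAAC)*, Springer, 2005.
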